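# Convexity at All but One Node: The Limit of Moment-Based Identifiability for GHD and Other Directed Acyclic Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Park and Park proved that a directed acyclic graph (DAG) is identifiable when each node, given its parents, has a known generalized hypergeometric distribution (GHD) other than the Bernoulli. Their proof uses only a strictly convex relation between two conditional moments. We determine how far this principle extends. Under arbitrary known constraints on finitely many conditional moments of each node, and for nodes with sufficiently many values, the graph is identifiable if and only if the constraint is in convex position at all but one node. In particular, a continuous variance function $v$ identifies the graph exactly when $v(\mu)+\mu^2$ is strictly convex or strictly concave.

We then show that two exceptional nodes can make every edge ambiguous, even when all conditional distributions are exactly GHD. Two non-adjacent Bernoulli nodes can make any two orderings of any number of Poisson nodes indistinguishable. We also characterize the reversible paths of binomial, Poisson and negative binomial nodes. For example, a path of two or more Binomial($N$) nodes between two Bernoulli nodes can be reversed if and only if $N\le3$.

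## 1 Introduction

Conditional independence determines a DAG only up to Markov equivalence [19]. Orienting the remaining edges from observational data requires knowledge of the conditional distributions, and it is natural to ask how little suffices.

One line of work assumes a relation between conditional moments. Equal conditional variances suffice in linear Gaussian models [14] and in nonparametric models [5]. For counts, [12, 13] use Poisson and quadratic variance functions. Park and Park [11] extend the argument to GHD nodes through the constant moments ratio (CMR) property: the $r$-th conditional factorial moment is a known multiple of the $r$-th power of the conditional mean. They exclude Bernoulli nodes, for which the multiple is zero. These results give sufficient conditions, imposed at every node.

Later work treats zero-inflated counts [4], thinning models [6], and mixed ordinal and exponential family nodes [10]. Exact criteria are known for a single edge with an unrestricted source. The reversible Poisson edges are found in [3], and [16] shows, under regularity conditions, that a semiparametric generalized linear edge is identifiable exactly when its canonical parameter is nonlinear. For linear models, [7] and [21] describe what can be learned when only some errors are non-Gaussian or have equal variances. These works do not determine which moment relations identify a graph. Nor do they determine whether the ambiguity caused by Bernoulli nodes can spread along edges between other nodes.

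In this paper we answer both questions.

1. **Convexity is necessary.** A model given by moment relations, on nodes with enough values, is identifiable if and only if at most one relation fails to be in convex position (Theorem 2.5). Sufficiency is a modest extension of [11]. Necessity comes from a construction that prescribes the conditional moments in both directions at once.
2. **The failure is not local.** With exact binomial, Poisson and negative binomial conditionals, two Bernoulli nodes can reverse a path of any length. We determine exactly which paths can be reversed (Theorem 4.1). On dense graphs, two Bernoulli nodes can exchange any two orderings of the other nodes (Theorem 4.4).
3. **Moments are weaker than families.** No finite number of CMR relations has the identifying power of the Poisson family itself (Proposition 4.3).

As in [11], identifiability means uniqueness of the graph for every distribution in the class. Our examples are specially constructed and do not address generic parameters.

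Section 2 defines the models and states the main theorem. Section 3 gives an ordering algorithm that allows exceptional nodes. Section 4 presents the examples with exact GHD conditionals. Proofs are in the Appendix.

## 2 Moment Relation DAG Models and Identifiability

We first fix notation, then define a class that contains the models of [11], and then characterize its identifiability.

### 2.1 Problem set-up and notation

Let $G$ be a DAG on $V=\{1,\dots,p\}$, $p\ge2$, with parent sets $\mathrm{Pa}(j)$. An *ordering* of $G$ lists every node after its parents. A set is *ancestral* if it contains the parents of its members. A distribution is *faithful* to $G$ if its conditional independences are exactly the d-separations of $G$.

The state space $\mathcal X_j$ of node $j$ is either a set of at least two nonnegative integers with counting measure, or an open interval with Lebesgue measure. A distribution on a set is *positive* if it has a strictly positive density there.

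Fix $R\ge2$, write $(x)_r=x(x-1)\cdots(x-r+1)$, and put
$$\phi(x)=\big((x)_1,\dots,(x)_R\big),\qquad m(Q)=\int\phi\,dQ .$$
The $r$-th coordinate of a moment vector $m$ is $m^{(r)}$, and $m^{(1)}$ is its *mean*. Let $\mathcal M(\mathcal Y)$ be the set of vectors $m(Q)$ over positive distributions $Q$ on $\mathcal Y$ with finite $R$-th moment.

A state space is *large* if it has more than $3R(R+1)$ points. Intervals and unbounded counts are always large. We have not optimized this constant.

### 2.2 Moment Relation DAG Models

A *moment relation* for node $j$ is a nonempty Borel set $\Gamma_j\subset\mathcal M(\mathcal X_j)$. The relations are known, and the link functions are arbitrary and unknown.

**Definition 2.1.** A DAG $G$ *generates* $P$ if $P$ is positive on $\prod_j\mathcal X_j$, has finite $R$-th moments, factorizes along $G$, and satisfies the following for every $j$:

- (i) $\mathbb E(\phi(X_j)\mid X_{\mathrm{Pa}(j)})\in\Gamma_j$ almost surely;
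- (ii) for no $i\in\mathrm{Pa}(j)$ is $\mathbb E(X_j\mid X_{\mathrm{Pa}(j)})$ almost surely a function of $X_{V\setminus\{i\}}$.

The class is *identifiable* if no distribution is generated by two different DAGs.

Condition (ii) says that the conditional mean depends on each parent. This is the non-degeneracy used in the proof in [11].

**Definition 2.2.** Node $j$ is *flexible* if there are $m_0,m_1,\dots,m_K\in\Gamma_j$ and positive weights $w_b$ summing to one such that
$$m_0=\sum_{b=1}^K w_bm_b,\qquad m_1^{(1)},\dots,m_K^{(1)}\ \text{not all equal}.\tag{1}$$
Otherwise $j$ is *rigid*, and we say that $\Gamma_j$ is in *convex position*.

For a single relation, this is the usual notion of convexity.

**Proposition 2.3.** Let $2\le r\le R$, let $f$ be continuous on an open interval $I$, and let
$$\Gamma_j=\{m\in\mathcal M(\mathcal X_j): m^{(1)}\in I,\ m^{(r)}=f(m^{(1)})\}.$$
Suppose that every point of $I$ is the mean of some element of $\Gamma_j$. Then $j$ is rigid if and only if $f$ is strictly convex or strictly concave.

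A GHD node with $\max X_j\ge r$ has $f(\mu)=c\mu^r$ with $c>0$ [11, Prop. 2.2], so it is rigid. Bernoulli nodes are flexible, and so are unconstrained nodes.

### 2.3 Identifiability

We begin with two nodes $X$ and $Y$. Suppose that $X\to Y$ and $Y\to X$ generate the same distribution. Then $\mathbb E\phi(X)$ satisfies the relation of $X$. It is also an average of the vectors $\mathbb E(\phi(X)\mid Y)$, which satisfy the same relation and have non-constant means. Hence $X$ is flexible, and likewise $Y$.

One might expect further obstructions, because the two regressions come from one joint distribution. The next result shows that there are none.

**Proposition 2.4 (Two prescribed regressions).** Let $\mathcal X,\mathcal X'$ be large state spaces and let $K,K'\le R+1$. Take $m_1,\dots,m_K\in\mathcal M(\mathcal X)$ and $m'_1,\dots,m'_{K'}\in\mathcal M(\mathcal X')$, and form convex combinations with positive weights,
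$$m_0=\sum_{b=1}^K w_bm_b,\qquad m'_0=\sum_{a=1}^{K'}w'_am'_a .$$
For every sufficiently small $\varepsilon>0$, there is a positive distribution of $(X,Y)$ on $\mathcal X\times\mathcal X'$, with finite $R$-th moments, such that
$$\mathbb E(\phi(X)\mid Y)\sim(1-\varepsilon)\delta_{m_0}+\varepsilon\sum_b w_b\delta_{m_b},$$
$$\mathbb E(\phi(Y)\mid X)\sim(1-\varepsilon)\delta_{m'_0}+\varepsilon\sum_a w'_a\delta_{m'_a}.$$

In the construction, the value of each variable carries a label that selects the conditional moments of the other. The labels are stored on disjoint sets whose distributions have identical moments, so the two mechanisms do not interfere. This leads to the first main result.

**Theorem 2.5 (Identifiability).**

- (a) If at most one node is flexible, the class is identifiable.
- (b) If two flexible nodes have large state spaces, the class is not identifiable. This remains true if the skeleton is given and faithfulness is assumed.

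In particular, when all state spaces are large, the class is identifiable if and only if at most one node is flexible.

Thus the hypothesis of [11, Thm. 2.4] can be weakened to convex position, and it can be dropped at one node. On large state spaces, no other node-wise constraint on finitely many moments gives identifiability. Taking $R=2$ and $f(\mu)=v(\mu)+\mu^2-\mu$ gives the following.

**Corollary 2.6.** Suppose that all nodes have the same large state space and conditional variance $v(\mu)$, where the conditional mean $\mu$ ranges over an open interval. Assume that $v$ is continuous and that each pair $(\mu,v(\mu))$ is attained by a positive distribution. The class is identifiable if and only if $v(\mu)+\mu^2$ is strictly convex or strictly concave.

For example, the power law $v(\mu)=\kappa\mu^\delta$ on $(0,\infty)$ identifies the graph exactly when $\delta\notin(0,1)$. Wedderburn's variance function for proportions [20], $v(\mu)=\kappa\mu^2(1-\mu)^2$ with $0<\kappa<4$, identifies it exactly when $\kappa\le2$.

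The theorem also bears on the misspecification studied empirically in [11]. Suppose that we know only that $m^{(2)}/(m^{(1)})^2\in\{1,1+\eta\}$ for an unbounded count node. A two-point Poisson mixture can have ratio $1+\eta$, so the node is flexible. Two such nodes destroy identifiability of the moment model, however small $\eta>0$ is.

## 3 Algorithm

We adapt the population form of the Moments Ratio Scoring algorithm of [11] to models with $k$ flexible nodes.

**Algorithm 1.** The input is $P$ and an order $\tau$ of the flexible nodes. Start from the empty list $A$ and repeat until $A$ contains every node:

1. If some rigid $j\notin A$ has $\mathbb E(\phi(X_j)\mid X_A)\in\Gamma_j$ almost surely, append the smallest such $j$.
2. Otherwise append the first node of $\tau$ outside $A$. Stop if there is none.

**Theorem 3.1.** Suppose that $G$ generates $P$ and that $\tau$ is the restriction of an ordering of $G$. Then Algorithm 1 returns an ordering of $G$, and $G$ is determined by $P$ and $\tau$. Consequently, at most $k!$ DAGs generate any one distribution.

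Running over all $\tau$ takes $O(k!\,p^2)$ population tests. The bound $k!$ is attained by $k$ Bernoulli nodes with a positive distribution that has no conditional independences.

With two flexible nodes there are at most two candidate graphs, whatever $p$ is. We show next that they can disagree on every edge.

## 4 Exact GHD Examples with Two Bernoulli Nodes

In this section, except in Proposition 4.3, each node has a prescribed one-parameter GHD family. Generating $P$ now also requires every conditional distribution to belong to that family.

### 4.1 Paths and Trees

Consider the symmetric probability table
$$\frac1{34}\begin{pmatrix}1&4&4\\4&8&4\\4&4&1\end{pmatrix}$$
on $\{0,1,2\}^2$. Its normalized rows are Binomial(2) with success probabilities $2/3$, $1/2$ and $1/3$. Its marginal $(9,16,9)/34$ is the equal mixture of the two distributions Binomial$(2,\tfrac12\pm68^{-1/2})$. Define
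$$B\sim\mathrm{Bernoulli}(\tfrac12),\qquad X_1\mid B\sim\mathrm{Binomial}\Big(2,\tfrac12+\tfrac{2B-1}{\sqrt{68}}\Big),$$
$$X_{i+1}\mid X_i\sim\mathrm{Binomial}\Big(2,\tfrac{4-X_i}{6}\Big),\qquad 1\le i<\ell,$$
and give $B'\mid X_\ell$ the same conditional distribution as $B\mid X_1$.

The chain $(X_i)$ is stationary and reversible, so the distribution of $(B,X_1,\dots,X_\ell,B')$ is unchanged by reversal. The path and its reverse therefore generate the same distribution, although every interior node is rigid and the edge strengths do not depend on $\ell$.

We now find all paths for which this can happen. Let each node be Binomial($N$) with known $N\ge1$, Poisson, or negative binomial with known shape. Two nodes have the *same family* if they have the same type and the same known parameter.

**Theorem 4.1 (Reversible paths).** The paths $1\to2\to\cdots\to p$ and $p\to\cdots\to2\to1$ generate a common distribution if and only if both of the following hold:

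- (a) nodes $1$ and $p$ are Bernoulli;
- (b) whenever an interior node has at least five values, its two neighbors have the same family as each other.

In that case the distribution can be chosen faithful, with canonical parameters that are affine in the parent in both directions.

The threshold in (b) has a simple source. A Binomial($N$) mixture records the first $N$ moments of its mixing distribution, and two-point Gaussian quadrature matches three moments. For $N\le3$, a Bernoulli parent can therefore imitate any other parent. The critical value $N=3$ happens to be the one used in the hybrid simulations of [11].

**Corollary 4.2.** Let $G$ be a directed tree with root $u$, indegree at most one, and nodes from these families. Some other DAG generates a common distribution with $G$, faithful to both, if and only if the path from $u$ to some other node satisfies (a) and (b).

By Theorem 4.1, a path with two adjacent Poisson nodes is never reversible. This conclusion cannot be derived from finitely many CMR relations.

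**Proposition 4.3.** Fix $R\ge2$ and $p\ge4$. Let nodes $1$ and $p$ be Bernoulli. Let the other nodes have state space $\{0,1,2,\dots\}$ and be constrained only by $\Gamma_j=\{(\lambda,\lambda^2,\dots,\lambda^R):\lambda>0\}$. Then the path and its reverse generate a common distribution in the sense of Definition 2.1.

### 4.2 Dense Graphs

On dense graphs, even exact Poisson edges can be reversed. A *mixed Poisson family* consists of the distributions Poisson($\theta W$), $\theta>0$, for a fixed random variable $W>0$ with finite moments. The Poisson, negative binomial, Poisson Beta and negative binomial Beta families of [11, Table 1] have this form.

**Theorem 4.4 (Arbitrary reordering).** Let each of $X_1,\dots,X_d$ have a mixed Poisson family or a Binomial($N$) family with $N\ge2$. Let $B,B'$ be Bernoulli, and let $\pi,\pi'$ be any two permutations of $\{1,\dots,d\}$. Join every pair of nodes except $B$ and $B'$. Let $G$ and $G'$ orient this graph by the orderings
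$$(B,X_{\pi_1},\dots,X_{\pi_d},B')\qquad\text{and}\qquad(B',X_{\pi'_1},\dots,X_{\pi'_d},B).$$
Then $G$ and $G'$ generate a common distribution.

As in [11], faithfulness is not required here, and we do not claim it for this example.

### 4.3 Statistical Limits

In each example, the two graphs have the same skeleton, the same known families or relations, and the same distribution, but no ordering in common. Hence, at every sample size, any estimator returns a correct ordering with probability at most $1/2$ for one of the two graphs. Consistent ordering recovery, as in [11, Thm. 3.2], is therefore impossible over any class that contains such a pair.

## 5 Appendix

We use four classical facts.

- **(F1)** The mean of an integrable random vector in $\mathbb R^R$ lies in the convex hull of any set that contains the vector almost surely [15].
- **(F2)** An interior point of the convex hull of $S\subset\mathbb R^R$ is interior to the convex hull of at most $2R$ points of $S$ [17].
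- **(F3)** Any $(K-1)(R+1)+1$ points of $\mathbb R^R$ can be split into $K$ parts whose convex hulls have a common point [18].
- **(F4)** A space carrying a finite, atomless, finite-dimensional vector measure can be partitioned into any given finite number of sets of equal vector measure [9].

### 5.1 Proof for Proposition 2.3

If $f$ is strictly convex or strictly concave, Jensen's inequality is strict for any mixture with unequal means. So (1) is impossible.

Otherwise the second divided difference of $f$ is neither everywhere positive nor everywhere negative. It is continuous on the connected set $\{x<y<z\}\subset I^3$, so it vanishes at some triple. Write $y=wx+(1-w)z$. Then $f(y)=wf(x)+(1-w)f(z)$.

Choose $m_1,m_2\in\Gamma_j$ with means $x$ and $z$. The vector $wm_1+(1-w)m_2$ lies in the convex set $\mathcal M(\mathcal X_j)$, has mean $y$, and has $r$-th coordinate $f(y)$. It therefore lies in $\Gamma_j$, and $j$ is flexible. ∎

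### 5.2 Proof for Proposition 2.4

**Lemma 5.1.** Let $\mathcal Y$ be a set of at least $R+1$ integers, or a set of positive Lebesgue measure. Then $\mathcal M(\mathcal Y)$ is open. In the integer case it equals the interior of $\operatorname{conv}\phi(\mathcal Y)$.

*Proof.* Let $Q$ be positive on $\mathcal Y$ with finite $R$-th moment. Consider the linear map $g\mapsto\int g\phi\,dQ$ on bounded functions with $\int g\,dQ=0$. If $v$ is orthogonal to its range, the polynomial $v\cdot\phi$ is $Q$-almost surely constant, which forces $v=0$. The map is therefore onto and has a linear right inverse. Hence the positive distributions $(1+g)Q$ with $\sup|g|<1$ realize a neighborhood of $m(Q)$.

In the integer case, openness and (F1) place $\mathcal M(\mathcal Y)$ inside the interior of the hull. Conversely, let $m$ be interior and take any $Q$ as above. For small $\eta>0$, the vector $(m-\eta\,m(Q))/(1-\eta)$ lies in the hull, so it equals $m(Q_1)$ for a finitely supported $Q_1$. Then $\eta Q+(1-\eta)Q_1$ is positive and has moment vector $m$. ∎

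**Lemma 5.2.** Let $\mathcal X$ be large, let $K,K'\le R+1$, and let $m_1,\dots,m_K\in\mathcal M(\mathcal X)$. There is a partition $A_0,\dots,A_{K'}$ of $\mathcal X$ into sets of positive measure such that

- $m_1,\dots,m_K\in\mathcal M(A_0)$, and this set is open;
- there are positive distributions $\rho_a$ on $A_a$, $1\le a\le K'$, with a common moment vector $\xi$.

*Proof.* In the integer case, Lemma 5.1 and (F2) give a set $S\subset\mathcal X$ of at most $2R(R+1)$ points such that every $m_b$ is interior to $\operatorname{conv}\phi(S)$. At least $R(R+1)+1$ points of $\mathcal X$ lie outside $S$. By (F3), these points carry $K'$ distributions $\rho_a$ with disjoint finite supports and a common moment vector. Let $A_a$ be the support of $\rho_a$, and let $A_0\supset S$ be the remainder. Lemma 5.1 gives the first claim.

For an interval, choose positive $Q_b$ with $m(Q_b)=m_b$. Apply (F4), with $K'+1$ parts, to the vector measure $A\mapsto\big(Q_b(A),\int_A\phi\,dQ_b\big)_{b\le K}$. Then $Q_b(\cdot\mid A_a)$ has moment vector $m_b$ for all $a$ and $b$. Take $\rho_a=Q_1(\cdot\mid A_a)$, and use Lemma 5.1 for openness. ∎

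*Construction.* Apply Lemma 5.2 to $\mathcal X$. By openness, for small $\varepsilon$ there are positive distributions $\alpha_1,\dots,\alpha_K$ on $A_0$ with
$$\varepsilon\xi+(1-\varepsilon)\,m(\alpha_b)=m_b.\tag{2}$$
Put $\alpha_0=\sum_bw_b\alpha_b$. Then (2) also holds for $b=0$.

Do the same on $\mathcal X'$ with the roles of $K$ and $K'$ exchanged. This gives sets $A'_0,\dots,A'_K$, distributions $\rho'_1,\dots,\rho'_K$ and $\alpha'_1,\dots,\alpha'_{K'}$, and $\alpha'_0=\sum_aw'_a\alpha'_a$.

Draw two independent labels:

- $a\in\{0,\dots,K'\}$ with probabilities $(1-\varepsilon,\varepsilon w'_1,\dots,\varepsilon w'_{K'})$;
- $b\in\{0,\dots,K\}$ with probabilities $(1-\varepsilon,\varepsilon w_1,\dots,\varepsilon w_K)$.

Given the labels, draw $X$ and $Y$ independently by
$$X\sim\begin{cases}\rho_a,&a\ge1,\\ \alpha_b,&a=0,\end{cases}\qquad\qquad Y\sim\begin{cases}\rho'_b,&b\ge1,\\ \alpha'_a,&b=0.\end{cases}$$
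The joint density is positive on every block $A_a\times A'_b$, and the $R$-th moments are finite. Moreover, $X$ determines $a$ and $Y$ determines $b$.

We claim that $P(a=0\mid Y=y)=1-\varepsilon$. If $y\in A'_b$ with $b\ge1$, the likelihood of $y$ does not depend on $a$, so the claim holds. If $y\in A'_0$, Bayes' rule gives
$$P(a=0\mid Y=y)=\frac{(1-\varepsilon)\alpha'_0(y)}{(1-\varepsilon)\alpha'_0(y)+\varepsilon\sum_{a\ge1}w'_a\alpha'_a(y)}=1-\varepsilon .$$
All the $\rho_a$ have moment vector $\xi$, so it does not matter how the remaining posterior mass is divided. By (2), $\mathbb E(\phi(X)\mid Y=y)=m_b$ for $y\in A'_b$, $0\le b\le K$. This is the first assertion, and the second follows by symmetry. ∎

### 5.3 Proof for Theorem 2.5

Part (a) is the case $k\le1$ of Theorem 3.1, which is proved independently below.

For (b), we first reduce (1) to $K\le R+1$. The nonnegative weight vectors with $\sum w_b=1$ and $\sum w_bm_b=m_0$ form a polytope. Some point of it gives positive weight to an $m_b$ whose mean differs from that of $m_0$, so some vertex does too. A vertex has at most $R+1$ nonzero entries, and these entries again satisfy (1).

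Apply Proposition 2.4 to the two flexible nodes $X$ and $Y$. Their marginal moment vectors are $m_0$ and $m'_0$. All marginal and conditional moment vectors satisfy the relations, and both conditional means are non-constant.

Let the other nodes be independent of $(X,Y)$ and of each other, with positive distributions that satisfy their relations. The resulting distribution is generated by the graph whose only edge is $X\to Y$, and by the graph whose only edge is $Y\to X$. It is faithful to both because $X$ and $Y$ are dependent. ∎

### 5.4 Proof for Theorem 3.1

The induction follows [11, 13]. We first extend rigidity to arbitrary mixtures. Let $j$ be rigid, and let $M\in\Gamma_j$ be an integrable random vector with $\mathbb EM\in\Gamma_j$. Then $M^{(1)}$ is almost surely constant. Otherwise, applying (F1) conditionally on $\{M^{(1)}>\mathbb EM^{(1)}\}$ and on its complement would express $\mathbb EM$ in the form (1).

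Now let $A$ be ancestral in $G$, let $j\notin A$ be rigid, and put $M=\mathbb E(\phi(X_j)\mid X_{\mathrm{Pa}(j)})$. Since $A$ contains no descendant of $j$,
$$\mathbb E(\phi(X_j)\mid X_A)=\mathbb E(M\mid X_A).$$
If $\mathrm{Pa}(j)\subset A$, this equals $M$, and $j$ passes the test in step 1. Conversely, suppose that $j$ passes. The previous paragraph, applied conditionally on $X_A$, shows that $M^{(1)}$ is a function of $X_A$. Condition (ii) then gives $\mathrm{Pa}(j)\subset A$. So step 1 keeps $A$ ancestral.

Suppose that no rigid node passes. Take an ordering of $G$ that restricts to $\tau$, and consider its first node outside $A$. The parents of this node lie in $A$, so it cannot be rigid. It is therefore the node appended in step 2, and $A$ again stays ancestral. By induction the output is an ordering of $G$.

The output depends only on $P$ and $\tau$. By (ii), the parents of $j$ are exactly the coordinates on which the conditional mean of $X_j$ given its predecessors depends. Hence $P$ and $\tau$ determine $G$, and there are $k!$ choices of $\tau$. ∎

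### 5.5 Proof for Theorem 4.1

Write
$$H_\gamma(t)=(1+\gamma t)^{1/\gamma}=\sum_xh_\gamma(x)t^x,\qquad H_0(t)=e^t .$$
Call $t$ *admissible* if $t>0$ and $1+\gamma t>0$. The distributions $h_\gamma(x)t^x/H_\gamma(t)$ with admissible $t$ form

- the Binomial($N$) family if $\gamma=1/N$;
- the Poisson family if $\gamma=0$;
- the negative binomial family of shape $-1/\gamma$ if $\gamma<0$.

They satisfy $\mathbb E(X)_2=(1-\gamma)(\mathbb EX)^2$, so the node is rigid unless $\gamma=1$, which is the Bernoulli case. Let $\gamma_j$ be the parameter of node $j$, and put $h_j=h_{\gamma_j}$.

**Necessity of (a).** Node $1$ belongs to its family both marginally and conditionally on node $2$, and its conditional mean is non-constant. By the first paragraph of Section 5.4 it is not rigid, so it is Bernoulli. The same argument applies to node $p$.

**Necessity of (b).** Let $P_j(x,y)$ be the distribution of $(X_j,X_{j+1})$. The function $\log[P_j(x,y)/(h_j(x)h_{j+1}(y))]$ is affine in each argument separately. This gives the classical form [1, 2]
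$$P_j(x,y)\propto h_j(x)h_{j+1}(y)\,s^xt^yq^{xy},\tag{3}$$
where $q\ne1$ by (ii).

Let an interior node $j$ have at least five values, and put $\gamma=\gamma_{j+1}$ and $\tilde\gamma=\gamma_{j-1}$. Compute its marginal from each of its two edges. By (3), there are $t,\tilde t>0$ and $c,\tilde c\ne0$ such that
$$D(x)=\log H_\gamma(te^{cx})-\log H_{\tilde\gamma}(\tilde te^{\tilde cx})$$
agrees with an affine function at $x=0,1,2,3,4$. The arguments are admissible at $0$ and $4$, and hence on $[0,4]$. By Rolle's theorem, $D''$ has three distinct zeros in $(0,4)$.

Put $z=te^{cx}$ and $u(x)=(z^{-1/2}+\gamma z^{1/2})/|c|$, which is positive on $[0,4]$. Differentiation gives
$$\frac{d^2}{dx^2}\log H_\gamma(z)=\frac{c^2z}{(1+\gamma z)^2}=u^{-2},\qquad u''=\frac{c^2}4u,\qquad c^2u^2-4(u')^2=4\gamma.\tag{4}$$
Define $\tilde u$ in the same way. Then $u/\tilde u=1$ at three points, so the Wronskian $\omega=u'\tilde u-u\tilde u'$ has two zeros. Its derivative $\omega'=(c^2-\tilde c^2)u\tilde u/4$ therefore has a zero, which forces $c^2=\tilde c^2$.

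Hence $\omega$ is constant and equal to zero, and $u\equiv\tilde u$. The last identity in (4) gives $\gamma=\tilde\gamma$.

**Sufficiency.** We construct edge distributions
$$P_j(x,y)\propto h_j(x)h_{j+1}(y)\,(\varepsilon s_j)^x(\varepsilon t_j)^yq_j^{xy},\qquad 1\le j<p,$$
whose marginals agree at the shared nodes. The parameters will depend on $\varepsilon$ and satisfy $(s_j,t_j,q_j)\to(1,1,\tfrac12)$ as $\varepsilon\downarrow0$. For small $\varepsilon$, all conditional parameters are then admissible and all moments are finite.

Set $(s_1,t_1,q_1)=(1,1,\tfrac12)$. The marginals agree at an interior node $j$ exactly when
$$t_{j-1}^x\,H_{\gamma_{j-1}}(\varepsilon s_{j-1}q_{j-1}^x)\ \propto\ s_j^x\,H_{\gamma_{j+1}}(\varepsilon t_jq_j^x),\qquad x\in\mathcal X_j.\tag{5}$$
If $\gamma_{j-1}=\gamma_{j+1}$, take $(s_j,t_j,q_j)=(t_{j-1},s_{j-1},q_{j-1})$.

Otherwise (b) gives $\mathcal X_j\subset\{0,1,2,3\}$. Let $\Phi_\gamma(\varepsilon,t,q)\in\mathbb R^2$ be the pair of second forward differences, at $x=0$ and $x=1$, of
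$$x\mapsto\varepsilon^{-1}\log H_\gamma(\varepsilon tq^x).$$
This map extends analytically to $\varepsilon=0$, where
$$\Phi_\gamma(0,t,q)=t(1-q)^2\,(1,q).$$
The right side does not depend on $\gamma$. Its Jacobian determinant in $(t,q)$ is $t(1-q)^4$, which is nonzero at $(1,\tfrac12)$. By the implicit function theorem, for small $\varepsilon$ there is a solution $(t_j,q_j)\to(1,\tfrac12)$ of
$$\Phi_{\gamma_{j+1}}(\varepsilon,t_j,q_j)=\Phi_{\gamma_{j-1}}(\varepsilon,s_{j-1},q_{j-1}).$$
For this solution,
$$\log H_{\gamma_{j-1}}(\varepsilon s_{j-1}q_{j-1}^x)-\log H_{\gamma_{j+1}}(\varepsilon t_jq_j^x)$$
is affine on $\{0,1,2,3\}$, with a slope $\beta$ that tends to zero. Setting $s_j=t_{j-1}e^\beta$ gives (5) and completes the induction.

Fix $\varepsilon$ small enough for all the finitely many steps, and let $P$ be the Markov chain with pair marginals $P_j$. It factorizes in both directions. Each transition belongs to the prescribed family, with an affine canonical parameter of slope $\log q_j\neq0$. The two end marginals are Bernoulli by (a). So both paths generate $P$.

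**Faithfulness.** We show more generally that a distribution on a tree is faithful if it has the form
$$\prod_jg_j(x_j)\prod_{\text{edges }\{i,j\}}q_{ij}^{x_ix_j},\qquad g_j>0,\quad 0<q_{ij}<1.\tag{6}$$
Suppose that the path from $i$ to $l$ avoids a set $C$. Conditioning on $X_C$ and summing over the other nodes off this path changes only the factors $g_j$ on the path.

Every $2\times2$ minor of the kernel $q^{xy}$ is strictly negative. By the Cauchy–Binet formula [8], a composition of such kernels with positive intermediate weights has all its $2\times2$ minors of one strict sign. The sums converge because (6) has finite mass. So the conditional table of $(X_i,X_l)$ has rank at least two, and $X_i$ and $X_l$ are dependent given $X_C$. ∎

### 5.6 Proof for Corollary 4.2

Two DAGs with a common faithful distribution have the same skeleton and v-structures [19]. The second DAG is therefore the same tree, rooted at some $v\ne u$. The path between $u$ and $v$ is ancestral in both graphs, so Theorem 4.1 applies to its marginal distribution.

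Conversely, put the distribution constructed in Section 5.5 on that path. Give every other node the parameter $t=\varepsilon2^{-x}$, where $x$ is the value of its parent and $\varepsilon$ is small. Both rootings generate the result. It has the form (6), so it is faithful. ∎

### 5.7 Proof for Proposition 4.3

Let $\mathcal Y_a$ be the set of nonnegative integers of parity $a\in\{0,1\}$. We claim that $(\lambda,\dots,\lambda^R)\in\mathcal M(\mathcal Y_a)$ for all large $\lambda$.

Suppose not, and let $N_\lambda\sim\mathrm{Poisson}(\lambda)$. By Lemma 5.1 and separation, along a sequence $\lambda\to\infty$ there are nonzero polynomials $g_\lambda$ of degree at most $R$ with
$$g_\lambda\Big(\frac{x-\lambda}{\sqrt\lambda}\Big)\ge0\quad\text{for }x\in\mathcal Y_a,\qquad \mathbb E\,g_\lambda\Big(\frac{N_\lambda-\lambda}{\sqrt\lambda}\Big)\le0 .$$
Normalize their coefficient vectors to unit length and pass to a subsequential limit $g\ne0$. The rescaled sets become dense in $\mathbb R$, so $g\ge0$. The standardized Poisson moments converge to those of a standard normal variable $Z$, so $\mathbb Eg(Z)\le0$. This contradiction proves the claim.

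Choose large $\lambda_0\ne\lambda_1$, and positive distributions $Q_{a,b}$ on $\mathcal Y_a$ with the first $R$ moments of Poisson($\lambda_b$). Define a symmetric positive distribution of $(X,Y)$ by
$$P(x,y)=\tfrac14\,Q_{a,b}(x)\,Q_{b,a}(y),\qquad x\in\mathcal Y_a,\ y\in\mathcal Y_b .$$
Given $Y=y\in\mathcal Y_b$, the variable $X$ is a mixture of $Q_{0,b}$ and $Q_{1,b}$, so it has the first $R$ moments of Poisson($\lambda_b$). The same holds given only the parity $b$.

Use this distribution on every interior edge. On the two end edges use the joint distribution of $X$ and the parity of $Y$. The marginals agree, and the resulting Markov chain satisfies (i) and (ii) in both directions. ∎

### 5.8 Proof for Theorem 4.4

The probability of the value $1$ is $N\theta(1-\theta)^{N-1}$ in a binomial family and $\mathbb E(\theta We^{-\theta W})$ in a mixed Poisson family. In both cases it is positive and continuous in $\theta$, and it tends to zero at both ends of the parameter interval. Each node therefore has two members $F_j^+$ and $F_j^-$ of its family, with full support and different means, such that
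$$F_j^+(1)=F_j^-(1).\tag{7}$$
Put $F^\pm(x)=\prod_jF_j^\pm(x_j)$ and $\bar F=(F^++F^-)/2$. Code the values of $B$ and $B'$ as $\pm1$.

As in the reflection principle for random walks, we exchange the two components at times when they are equally likely. Let $T_\pi(x)$ be the number of leading ones in $(x_{\pi_1},\dots,x_{\pi_d})$, and define
$$L_\pi(b,x)=\tfrac12\,F^{\,b(-1)^{T_\pi(x)}}(x).$$
Then $\sum_bL_\pi(b,x)=\bar F(x)$ for every $\pi$. Moreover,
$$L_\pi(b,x)=\frac12\prod_{i=1}^dF_{\pi_i}^{\,z_i}(x_{\pi_i}),\qquad z_i=b\,(-1)^{\min(T_\pi(x),\,i-1)}.\tag{8}$$
Indeed, if $i\le T_\pi(x)$, then $x_{\pi_i}=1$ and the sign is irrelevant by (7). If $i>T_\pi(x)$, the minimum equals $T_\pi(x)$.

The sign $z_i$ is a function of $b,x_{\pi_1},\dots,x_{\pi_{i-1}}$. So (8) is a factorization in the order $(B,X_{\pi_1},\dots,X_{\pi_d})$ with conditionals in the prescribed families. Now set
$$P(b,x,b')=\frac{L_\pi(b,x)\,L_{\pi'}(b',x)}{\bar F(x)} .$$
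This is a positive distribution with finite moments. It factorizes along $G$, with $P(b'\mid x)=L_{\pi'}(b',x)/\bar F(x)$.

It remains to check (ii), which we do for each type of edge.

- **Edges $B\to X_{\pi_i}$.** The sign $z_i$ changes with $b$.
- **Edges $X_{\pi_l}\to X_{\pi_i}$ with $l<i$.** Set the coordinates before position $l$ to $1$ and those after it to $0$. Changing $x_{\pi_l}$ from $0$ to $1$ moves the minimum in (8) from $l-1$ to $l$, and so changes $z_i$.
- **Edges $X_j\to B'$.** The probability $P(B'=1\mid x)$ equals $1/2$ at $x=(1,\dots,1)$. It differs from $1/2$ once $x_j$ alone is moved to a value at which $F_j^+$ and $F_j^-$ differ.

Thus $G$ generates $P$. Exchanging $(B,\pi)$ with $(B',\pi')$ shows that $G'$ does too. ∎
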